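\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sopt}{\sigma^2_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimal number of masses for strictly sub-Gaussian random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few atoms a strictly sub-Gaussian distribution can have in dimension $d$. The cube has $2^d$, and the phase transition of 3-mass distributions shows that the octahedron does better when $d=3$. We prove that the minimum is $e^{d/2}+(c+o(1))\beta^d$, where $\beta\approx1.4585$ and $c\approx1.082$ are explicit functions of the golden ratio. We also show that, for every large $d$, exactly $\lceil d/(2\ln2)\rceil$ fair bits are needed to generate such a vector, and that a binary linear code attains this number. Finally, Reed--Muller codes give explicit examples: they become strictly sub-Gaussian at the critical rate $1/(2\ln2)$.
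\end{abstract}

\section{Introduction}

Sub-Gaussian variables go back to \citet{kahane}, and the strictly sub-Gaussian ones are those whose Chernoff bounds are as good as for a Gaussian of equal variance \citep{bk,amn,bcg}. This makes them convenient substitutes for Gaussian variables, especially when they take few values. The random signs and the 3-mass variables used for random projections by \citet{achlioptas} are standard examples.

\begin{definition}[Strictly sub-Gaussian vectors]
The optimal variance proxy $\sopt(Y)$ of a random vector $Y$ in $\R^d$ is the least $\sigma^2$ such that $\E[e^{\ip{\lambda}{Y-\E Y}}]\le e^{\sigma^2|\lambda|^2/2}$ for every $\lambda\in\R^d$. The vector is strictly sub-Gaussian if
\[
\E\big[e^{\ip{\lambda}{Y-\E Y}}\big]\le \exp\big(\tfrac12\operatorname{Var}[\ip{\lambda}{Y}]\big)\qquad\text{for every }\lambda\in\R^d .
\]
We write $N_d$ for the smallest size of the support of a strictly sub-Gaussian vector in $\R^d$ with invertible covariance matrix.
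\end{definition}

Affine maps preserve strict sub-Gaussianity. We may therefore take $Y$ \emph{isotropic}, that is, centered with identity covariance, and the property then reads $\sopt(Y)=1$.

\citet{ama} study laws with few atoms on the line. They prove that discrete uniform distributions on equally spaced points are strictly sub-Gaussian, and that the law with masses $(p,1-2p,p)$ on $\{-a,0,a\}$ is so exactly when $p\ge\frac16$. This threshold has a geometric meaning: the critical law is that of one coordinate of a random vertex of the octahedron. It follows that six points suffice in $\R^3$, whereas three independent signs use eight. This prompts the question of the present paper: \emph{how large is $N_d$?}

We have not found this question in the literature. It is well known that an isotropic vector with bounded variance proxy needs exponentially many atoms \citep[Section~3.4]{vershynin}, and the usual argument gives $N_d\ge e^{d/2}\approx1.649^d$. Products of octahedra give $N_d=O(6^{d/3})$, with $6^{1/3}\approx1.817$. The closest extremal problem that we know is one-dimensional: \citet{gp} show that the critical 3-mass law has the largest possible atom at the origin. Pseudorandom generators reproduce Chernoff bounds with very short seeds \citep{gkm}, but only up to an additive error, which does not control the moment-generating function.

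\paragraph{Contributions and outline.}
Section~\ref{sec:general} gives two lower bounds valid in every dimension, and determines $N_d$ for $d\le3$. Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}): the bound $e^{d/2}$ is asymptotically exact, including its constant factor, and we determine the second term as well. In Section~\ref{sec:codes} we turn to uniform distributions on binary linear codes. We find the exact number of random bits required in large dimension (Theorem~\ref{thm:bits}), and a phase transition for Reed--Muller and other doubly transitive codes (Theorem~\ref{thm:RM}). The longer proofs are in the appendices.

\section{Lower bounds in every dimension}\label{sec:general}

Let $Y$ be isotropic, with atoms $x_1,\dots,x_N$ and masses $p_1,\dots,p_N$. The first part of the next proposition is the classical entropy bound. The second part records what that bound discards.

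\begin{proposition}[Entropy bound and its defect]\label{prop:entropy}
We have $\ln N\ge d/(2\sopt(Y))$. If $Y$ is strictly sub-Gaussian, then the numbers
\[
w_i:=p_ie^{|x_i|^2/2},\qquad b_i:=e^{-|x_i|^2/2}\sum_{j\ne i}p_je^{\ip{x_i}{x_j}}
\]
satisfy $w_i+b_i\le1$, and
\begin{equation}\label{eq:defect}
\ln N-\frac d2=\sum_ip_i\ln(Np_i)+\sum_ip_i\ln\frac1{w_i},
\end{equation}
where the first sum is non-negative and the second is at least $\sum_ip_ib_i$.
\end{proposition}

\begin{proof}
Let $\sigma^2=\sopt(Y)$. Taking $\lambda=x_i/\sigma^2$ and keeping only the atom $x_i$ gives $\ln(1/p_i)\ge|x_i|^2/(2\sigma^2)$. Now average over $i$, using $\sum_ip_i|x_i|^2=d$ and $\sum_ip_i\ln(1/p_i)\le\ln N$. When $\sigma^2=1$, keeping all the atoms gives $w_i+b_i\le1$, hence $\ln(1/w_i)\ge1-w_i\ge b_i$. Identity \eqref{eq:defect} follows from the definition of $w_i$.
\end{proof}

The second bound is better in low dimension. Its equality case is decided by the 3-mass threshold.

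\begin{proposition}[Dimensions at most three]\label{prop:small}
We have $N_d\ge2d$, with equality if and only if $d\le3$.
\end{proposition}

The proof is given in Appendix~\ref{app:general}.

\section{Minimal number of masses in high dimension}\label{sec:main}

Let $\nu_D$ be the law of one coordinate of a uniform point on the unit sphere of $\R^D$, and set
\[
\Phi_D(s):=\int e^{st}\,\nu_D(\mathrm dt),\qquad B_d:=\Phi_d(d).
\]
The density of $\nu_d$ is $(1-t^2)^{(d-3)/2}$ times a constant equivalent to $\sqrt{d/(2\pi)}$. The function $t+\frac12\ln(1-t^2)$ is maximal at $\gamma:=(\sqrt5-1)/2$, the positive root of $1-t^2=t$, and its second derivative there is $-(1+\gamma^2)/(1-\gamma^2)^2$. Laplace's method therefore gives
\begin{equation}\label{eq:laplace}
B_d\sim\frac{\beta^d}{\sqrt{1-\gamma^4}},\qquad\beta:=\sqrt\gamma\,e^{\gamma}=e^{0.3774\ldots}.
\end{equation}

\begin{theorem}[Minimal number of masses]\label{thm:main}
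As $d\to\infty$,
\[
N_d=e^{d/2}+(1+o(1))B_d=e^{d/2}+\frac{1+o(1)}{\sqrt{1-\gamma^4}}\,\big(\sqrt\gamma\,e^\gamma\big)^d .
\]
The same formula holds if the minimum is restricted to uniform distributions on centrally symmetric subsets of a sphere.
\end{theorem}

To see where the two terms come from, let $Y$ be uniform on a set $A$ of $N$ points of norm $\sqrt d$. Then
\begin{equation}\label{eq:bumps}
e^{-|\lambda|^2/2}\,\E\big[e^{\ip\lambda Y}\big]=\frac{e^{d/2}}N\,S(\lambda),\qquad S(\lambda):=\sum_{x\in A}e^{-|\lambda-x|^2/2}.
\end{equation}
If $Y$ is isotropic, it is thus strictly sub-Gaussian exactly when $N\ge e^{d/2}\max S$. At an atom, $S$ equals $1$ plus the contribution of the other atoms, which is about $e^{-d/2}B_d$ for a random set. For the upper bound, we remove the close pairs from a random set and show that no value of $\lambda$ is substantially worse. For the lower bound, identity \eqref{eq:defect} forces a nearly minimal law to be almost uniform and almost spherical. The next lemma then shows that no arrangement of the atoms does asymptotically better than a random one.

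\begin{lemma}[Energy of $e^{d/2}$ points]\label{lem:energy}
Uniformly over $n\ge\frac12e^{d/2}$ and over unit vectors $u_1,\dots,u_n\in\R^d$, not necessarily distinct,
\[
\frac1{n^2}\sum_{i\ne j}e^{d\ip{u_i}{u_j}}\ge(1-o(1))B_d .
\]
\end{lemma}

The lemma relies on the linear programming method of \citet{yudin} and \citet{ck}; see also \citet{bdhss}. It is a spherical counterpart of the theorem of \citet{cdci} on the Gaussian core model in Euclidean space. Lemma~\ref{lem:energy} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\section{Optimal variance proxy for uniform distributions on linear codes}\label{sec:codes}

The sets above have no structure, and storing them takes exponential space. We now show that linear codes are almost as small. We view a binary linear code of length $d$ and dimension $k$ as a subgroup $C$ of order $2^k$ of $\{-1,1\}^d$. Its rate is $k/d$. It is called (doubly) transitive if the group of coordinate permutations preserving it is. In this section $Y$ is uniform on $C$, and
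\[
M(\lambda):=\ln\E\big[e^{\ip\lambda Y}\big],\qquad\mu_i(t):=(\partial_iM)(t\one),\qquad\one:=(1,\dots,1).
\]

\begin{proposition}[Reduction to the diagonal]\label{prop:diagonal}
For every linear code and every $\lambda\in\R^d$,
\[
M(\lambda)\le\sum_{i=1}^d\int_0^{|\lambda_i|}\mu_i(t)\,\mathrm dt .
\]
If $C\ne\{\one\}$ is transitive, then $\sopt(Y)=\sopt\big((Y_1+\dots+Y_d)/\sqrt d\big)$.
\end{proposition}

For a transitive code, the problem is thereby reduced to a real variable on equally spaced points, which is the setting of \citet{ama}. For the first-order Reed--Muller code, this variable is their symmetric 3-mass variable with $p=1/(2d)$.

\begin{theorem}[Exact number of random bits]\label{thm:bits}
For all sufficiently large $d$, the least $k$ such that some function of $k$ independent fair bits is a strictly sub-Gaussian vector in $\R^d$ with invertible covariance is
\[
k=\Big\lceil\frac d{2\ln2}\Big\rceil .
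\]
With probability tending to one, the code defined by $d-k$ independent uniform parity checks has dimension $k$, and its uniform distribution is isotropic and strictly sub-Gaussian.
\end{theorem}

Thus about $0.7213\,d$ bits produce $d$ signs that satisfy Hoeffding's bound $\E[e^{\ip\lambda Y}]\le e^{|\lambda|^2/2}$ for every $\lambda$. Explicit codes reach the same rate.

\begin{theorem}[Phase transition for doubly transitive codes]\label{thm:RM}
Let $R_c:=1/(2\ln2)$. Consider a sequence of doubly transitive linear codes whose lengths increase to infinity and whose rates tend to $R\in(0,1)$.
\begin{enumerate}
\item[(i)] If $R>R_c$, then $Y$ is isotropic and strictly sub-Gaussian for all but finitely many codes of the sequence.
\item[(ii)] If $R\le R_c$, then $\sopt(Y)\to R_c/R$.
\end{enumerate}
\end{theorem}

The theorem applies to Reed--Muller codes and to extended primitive BCH codes, and both families realize every limiting rate \citep{kudekar}. The proofs for this section are in Appendix~\ref{app:codes}.

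\section{Discussion}

Strict sub-Gaussianity imposes one inequality for each $\lambda\in\R^d$. Theorem~\ref{thm:main} shows that, as far as the number of atoms is concerned, the inequalities at the atoms themselves already determine the first two asymptotic terms.

Our results leave moderate dimensions open. We have not made the thresholds on $d$ explicit. The first unknown value is $N_4$: Proposition~\ref{prop:small} and the product of an octahedron with a segment give $9\le N_4\le12$. It would also be useful to have an explicit code of dimension exactly $\lceil d/(2\ln2)\rceil$ in Theorem~\ref{thm:bits}.

\appendix

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $Y$ be isotropic and strictly sub-Gaussian. A Taylor expansion shows that every linear form $\ell$ satisfies $\E[\ell(Y)^3]=0$ and $\E[\ell(Y)^4]\le3\E[\ell(Y)^2]^2$. By polarization, all third moments of $Y$ vanish.

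The inequality follows by the usual argument for cubature formulas of degree three. Let $A$ be the set of non-zero atoms, and let $V\subset L^2(A,p)$ be the $d$-dimensional space of linear forms. Choose $\ell\in V$ with no zero on $A$. Then $\ell V$ has dimension $d$ and is orthogonal to $V$, so $|A|\ge2d$.

Suppose that $|A|=2d$. Then $V^\perp=\ell V$, so $\ell'V\subset\ell V$ for each $\ell'\in V$. Hence $V$ is stable under multiplication by polynomials in the functions $\ell'/\ell$. These functions are constant on lines through the origin, and they separate the lines that meet $A$. For each such line $\Lambda$ we deduce that $\ell\,1_\Lambda\in V$. There are at least $d$ such lines, because $A$ spans $\R^d$. Some non-zero linear form $Z$ in $Y$ therefore has $\P(Z\ne0)\le1/d$. As in \citet{gp}, the Cauchy--Schwarz inequality gives $\E[Z^2]^2\le\frac1d\E[Z^4]\le\frac3d\E[Z^2]^2$, so $d\le3$.

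Conversely, let $Y$ be uniform on the $2d$ points $\pm\sqrt d\,e_j$. Since $\sum_j\lambda_j^{2m}\le|\lambda|^{2m}$ for $m\ge1$,
\[
\E\big[e^{\ip\lambda Y}\big]=\frac1d\sum_j\cosh(\sqrt d\,\lambda_j)\le1-\frac1d+\frac1d\cosh(\sqrt d\,|\lambda|).
\]
The right-hand side is the moment-generating function, at $|\lambda|$, of the symmetric 3-mass law with variance $1$ and $p=1/(2d)$ (a random sign if $d=1$). For $d\le3$ we have $p\ge\frac16$, so it is at most $e^{|\lambda|^2/2}$ by \citet[Theorem~3.1]{ama}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

Throughout this appendix $d$ is large and $\delta:=e^{-d/2}B_d$. By \eqref{eq:laplace},
\begin{equation}\label{eq:delta}
e^{-0.123d}\le\delta\le e^{-0.122d}.
\end{equation}
The moments of $\nu_D$ give the following series, and the two identities follow from it:
\begin{equation}\label{eq:Phi}
\Phi_D(s)=\sum_{j\ge0}\frac{s^{2j}}{2^jj!\,D(D+2)\cdots(D+2j-2)},\qquad
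\Phi_D'=\frac sD\,\Phi_{D+2},\qquad\Phi_D''+\frac{D-1}s\,\Phi_D'=\Phi_D .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:energy}}

Let $P_0,P_1,\dots$ be the orthonormal (Gegenbauer) polynomials of $\nu_d$, with positive leading coefficients. We use the following classical facts \citep{szego}. They satisfy $(1-t^2)P_j''-(d-1)tP_j'+j(j+d-2)P_j=0$ and
\[
tP_j=\alpha_{j+1}P_{j+1}+\alpha_jP_{j-1},\qquad\alpha_j^2=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\le\frac jd .
\]
Moreover, $P_j(1)^2$ is the dimension of the space of spherical harmonics of degree $j$.

A polynomial $h$ is called positive definite if all matrices $(h(\ip{u_i}{u_j}))_{i,j}$ built from unit vectors of $\R^d$ are positive semidefinite. This class is closed under products, and it consists of the non-negative combinations of the $P_j$ \citep{schoenberg}. Finally, if $r_1<\dots<r_L$ are the zeros of $P_L$, then $\pi_m(t):=\prod_{a\le m}(t-r_a)$ is a non-negative combination of $P_0,\dots,P_m$ for each $m\le L$ \citep[Theorem~3.1]{ck}.

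Take $L:=\lfloor d/6\rfloor$. Let $J$ be the Jacobi matrix of multiplication by $t$ in the basis $(P_j)_{j\ge0}$. The $r_a$ are the eigenvalues of its upper left $L\times L$ block, so $|r_a|\le2\sqrt{L/d}\le2/\sqrt6$. Let $\omega_a$ be the Gauss quadrature weights at these nodes, and set $Q:=\sum_a\omega_ae^{dr_a}$.

\paragraph{Linear programming bound.}
Let $h$ be the polynomial of degree less than $2L$ that matches $f(t)=e^{dt}$ and $f'$ at every $r_a$. All derivatives of $f$ are positive. The remainder formula thus gives $h\le f$, and Newton's formula writes $h$ as a positive combination of the polynomials $\pi_m^2$ and $\pi_m\pi_{m+1}$, $0\le m<L$. Hence $h$ is positive definite. Its coefficient on $P_0=1$ is $\int h\,\mathrm d\nu_d=Q$, so $h-Q$ is positive definite too. Summing over all pairs gives
\begin{equation}\label{eq:LP}
\frac1{n^2}\sum_{i\ne j}f(\ip{u_i}{u_j})\ge\frac1{n^2}\sum_{i\ne j}h(\ip{u_i}{u_j})\ge Q-\frac{h(1)}n .
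\end{equation}

\paragraph{The diagonal term.}
Let $\ell_a$ be the Lagrange basis at the nodes. Hermite's formula and the differential equation give
\[
h(1)=\sum_ae^{dr_a}\ell_a(1)^2\big[1+(1-r_a)(d-2\ell_a'(r_a))\big],\qquad
2\ell_a'(r_a)=\frac{P_L''(r_a)}{P_L'(r_a)}=\frac{(d-1)r_a}{1-r_a^2}.
\]
Since $|r_a|/(1-r_a^2)\le\sqrt6$, the bracket is at most $8d$. We have $\int\ell_a^2\,\mathrm d\nu_d=\omega_a$, so the Cauchy--Schwarz inequality yields
\[
\frac{\ell_a(1)^2}{\omega_a}\le\sum_{j<L}P_j(1)^2\le\binom{d+L}L\le\Big(\frac76\Big)^d7^L\le e^{0.48d}.
\]
Therefore $h(1)/n\le16d\,e^{-0.02d}Q=o(Q)$.

\paragraph{The quadrature error.}
It remains to prove that $Q\ge(1-o(1))B_d$. For $s>0$, Rodrigues' formula and $j$ integrations by parts give
\[
c_j(s):=(e^{sJ})_{0j}=\int e^{st}P_j(t)\,\nu_d(\mathrm dt)=\frac{\alpha_1\cdots\alpha_j}{j!}\,s^j\,\Phi_{d+2j}(s)>0,
\]
where the constant is identified by letting $s\to0$. Let $j\ge j_0:=\lceil d/7\rceil+1$, $D:=d+2j$, and $m_D:=\Phi_D'/\Phi_D\in(0,1)$. By \eqref{eq:Phi},
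\begin{equation}\label{eq:ratio}
\frac{c_{j+1}(s)}{c_j(s)}=\frac{\alpha_{j+1}D}{j+1}\,m_D(s)\le\sqrt{\frac{j+d}{j+1}}\;m_D(s)\le\sqrt8\,m_D(s).
\end{equation}
The inequality $(\Phi_D')^2\le\Phi_D\Phi_D''$ and the differential equation in \eqref{eq:Phi} give $m_D/(1-m_D^2)\le s/(D-1)$. The function $m\mapsto m/(1-m^2)$ is increasing and convex on $[0,1)$. For $0<s<d$, the average $\bar m$ of $m_D(s)$ and $m_D(d-s)$ thus satisfies
\[
\frac{\bar m}{1-\bar m^2}\le\frac d{2(D-1)}\le\frac7{18},\qquad\text{so that}\quad\bar m<0.35 .
\]
By \eqref{eq:ratio}, the product $c_j(s)c_j(d-s)$ is multiplied by at most $8\bar m^2\le0.98$ when $j\ge j_0$ increases by one. Parseval's identity gives $\sum_jc_j(s)c_j(d-s)=B_d$. Hence
\begin{equation}\label{eq:decay}
c_{L-1}(s)\,c_{L-1}(d-s)\le0.98^{\,L-1-j_0}B_d .
\end{equation}

Let $\tilde J$ be obtained from $J$ by setting the entries $(L-1,L)$ and $(L,L-1)$ to zero. It is block diagonal, $(e^{d\tilde J})_{00}=Q$, and $0\le\tilde J\le J$ entrywise. Duhamel's formula $e^{dJ}-e^{d\tilde J}=\int_0^de^{s\tilde J}(J-\tilde J)e^{(d-s)J}\,\mathrm ds$, together with $\alpha_L\le1$ and \eqref{eq:ratio}, gives
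\[
B_d-Q=\alpha_L\int_0^d(e^{s\tilde J})_{0,L-1}\,c_L(d-s)\,\mathrm ds\le\sqrt8\int_0^dc_{L-1}(s)\,c_{L-1}(d-s)\,\mathrm ds .
\]
Since $L-j_0\sim d/42$, this is $o(B_d)$ by \eqref{eq:decay}. Inserting both estimates in \eqref{eq:LP} proves the lemma.\qed

\subsection{Lower bound in Theorem~\ref{thm:main}}

Let $Y$ be isotropic and strictly sub-Gaussian, with $N$ atoms. We show that $\ln N-d/2\ge(1-o(1))\delta$, which implies $N\ge e^{d/2}+(1-o(1))B_d$. We may assume that $\ln N-d/2\le\delta$. Both sums in \eqref{eq:defect} then lie in $[0,\delta]$.

Pinsker's inequality gives $\sum_i|p_i-1/N|\le\sqrt{2\delta}$, so at most $Nd\sqrt{2\delta}$ indices have $|Np_i-1|>1/d$. The other indices have $p_i\ge1/(2N)$, so at most $2Nd\delta$ of them have $\ln(1/w_i)>1/d$. Let $I$ be the set of indices remaining after both exclusions. By \eqref{eq:delta}, its size is $n=(1-o(1))N\ge\frac12e^{d/2}$. Uniformly in $i\in I$,
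\[
p_i=\frac{1+o(1)}n,\qquad|x_i|^2=2\ln w_i-2\ln p_i=d+O(1/d).
\]
With $u_i:=x_i/|x_i|$, it follows that $\ip{x_i}{x_j}=d\ip{u_i}{u_j}+O(1/d)$ for $i,j\in I$. Proposition~\ref{prop:entropy} and Lemma~\ref{lem:energy} now give
\[
\ln N-\frac d2\ge\sum_{i\in I}p_ib_i\ge(1-o(1))\,\frac{e^{-d/2}}{n^2}\sum_{\substack{i,j\in I\\ i\ne j}}e^{d\ip{u_i}{u_j}}\ge(1-o(1))\,\delta ,
\]
as required.\qed

\subsection{Upper bound in Theorem~\ref{thm:main}}

Let $K(\lambda,x):=e^{-|\lambda-x|^2/2}$ and $g(s):=e^{-s^2/2}\Phi_d(s\sqrt d)$. If $X$ is uniform on the sphere of radius $\sqrt d$, then $\E[K(\lambda,X)]=e^{-d/2}g(|\lambda|)$. By \eqref{eq:Phi} we have $\Phi_{d+2}\le\Phi_d$, hence $-s\le(\ln g)'(s)\le0$ for $s\ge0$. In particular $g$ is non-increasing. Moreover,
\begin{equation}\label{eq:g}
g(1/d)\le1-d^{-6},\qquad g(s)\le\delta\,e^{(d-s^2)/2}\quad\text{for }0\le s\le\sqrt d .
\end{equation}
The first bound holds because the Taylor coefficients of $\Phi_d(s\sqrt d)$ are at most those of $e^{s^2/2}$, with a deficit of $1/(4(d+2))$ at order four. The second holds because $\Phi_d(s\sqrt d)\le B_d$.

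\paragraph{Construction.}
Fix $\varepsilon\in(0,1)$, and let $n:=\lceil\frac12e^{d/2}(1+(1+2\varepsilon)\delta)\rceil$ and $\eta:=e^{-d/200}$. Take independent copies $X_1,\dots,X_n$ of $X$. Call $i$ \emph{bad} if $|\ip{X_i}{X_j}|>0.85d$ for some $j\ne i$. With probability tending to one, the following three properties hold.
\begin{enumerate}
\item[(a)] The proportion of bad indices is at most $e^{-0.135d}$.
\item[(b)] The empirical mean of each monomial of degree at most four is within $e^{-d/5}$ of its expectation.
\item[(c)] For $\tau\in\{e^{-0.03d},e^{-0.14d}\}$ and all $|\lambda|\le3\sqrt d$,
\[
\sum_{i=1}^n\sum_\pm\min\{K(\lambda,\pm X_i),\tau\}\le(1+2\eta)\,g(|\lambda|)+\tau e^{0.01d}.
\]
\end{enumerate}
Since $\frac12\ln(1-0.85^2)<-0.64$, a given index is bad with probability at most $ne^{-0.64d}\le e^{-0.14d}$, and (a) follows from Markov's inequality. Property (b) follows from Chebyshev's inequality, as there are $O(d^4)$ monomials and each is bounded by $d^2$.

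For (c), fix $\lambda$ and write the $i$th summand as $2\tau\xi_i$, with $\xi_i\in[0,1]$. Then $\E[e^{\eta\xi_i}]\le\exp(\eta(1+\eta)\E[\xi_i])$. Outside an event of probability $e^{-d^3}$, the sum in (c) is therefore at most
\[
2\tau\big((1+\eta)\,n\,\E[\xi_1]+d^3/\eta\big)\le(1+\eta)(1+4\delta)\,g(|\lambda|)+2\tau d^3/\eta .
\]
We apply this on an $e^{-d}$-net of the ball, which has $e^{O(d^2)}$ points. The sum is $2n$-Lipschitz in $\lambda$, and $g$ is $3\sqrt d$-Lipschitz on $[0,3\sqrt d]$, so passing to the whole ball costs $O(e^{-d/2})$. This proves (c).

Fix a realization satisfying (a)--(c). Let $A$ consist of the points $\pm X_i$ with $i$ not bad, and let $Y$ be uniform on $A$. Distinct points of $A$ are at distance at least $\sqrt{0.3d}$. By (a) and \eqref{eq:delta},
\begin{equation}\label{eq:size}
N:=|A|=e^{d/2}\big(1+(1+2\varepsilon+o(1))\delta\big).
\end{equation}
For $\lambda\in\R^d$, write $Z:=\ip\lambda Y$ and $v:=\E[Z^2]$. Comparing with the moments of $X$ by means of (a) and (b), we get
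\begin{equation}\label{eq:moments}
\big|v-|\lambda|^2\big|\le e^{-0.13d}|\lambda|^2,\qquad\E[Z^4]\le\Big(\frac{3d}{d+2}+e^{-0.13d}\Big)|\lambda|^4 .
\end{equation}
In particular, the covariance of $Y$ is invertible. We now check that $\E[e^Z]\le e^{v/2}$ for every $\lambda$.

\paragraph{Case $|\lambda|\le1/d$.}
Here $Z$ is symmetric and $Z^2\le1/d$. Using \eqref{eq:moments} and $(1+\frac1d)\frac{3d}{d+2}=3-\frac3{d+2}$, we obtain
\[
\E[e^Z]=\E[\cosh Z]\le1+\frac v2+\Big(1+\frac1d\Big)\frac{\E[Z^4]}{24}\le1+\frac v2+\frac{v^2}8\le e^{v/2}.
\]

\paragraph{Case $|\lambda|\ge3\sqrt d$.}
Here $Z\le|\lambda|\sqrt d\le|\lambda|^2/3\le v/2$.

\paragraph{Case $1/d\le|\lambda|\le3\sqrt d$.}
It suffices to prove that the sum in \eqref{eq:bumps} satisfies
\begin{equation}\label{eq:goal}
S(\lambda)\le1+(1+\varepsilon)\delta .
\end{equation}
Indeed, \eqref{eq:size} then gives $\ln\E[e^Z]\le|\lambda|^2/2-\varepsilon\delta/2$, while $|\lambda|^2-v\le9de^{-0.13d}=o(\delta)$.

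Let $r$ be the distance from $\lambda$ to a nearest point of $A$. Every other point $x\in A$ is at distance at least $\max\{\frac12\sqrt{0.3d},\sqrt{0.3d}-r\}$ from $\lambda$. Such a point has $K(\lambda,x)\le e^{-0.03d}$, and even $K(\lambda,x)\le e^{-0.14d}$ if $r\le1$.

Suppose first that $r>1$. By (c),
\[
S(\lambda)\le e^{-r^2/2}+(1+2\eta)\,g(|\lambda|)+e^{-0.02d}.
\]
If $|\lambda|\le0.9\sqrt d$, then $r\ge0.1\sqrt d$ and $g(|\lambda|)\le1-d^{-6}$, so $S(\lambda)<1$. If $|\lambda|>0.9\sqrt d$, then \eqref{eq:g} gives $g(|\lambda|)\le\delta e^{0.095d}=o(1)$, so $S(\lambda)\le e^{-1/2}+o(1)<1$.

Suppose now that $r\le1$. Then $|\lambda|\ge\sqrt d-r$, so (c) and \eqref{eq:g} give
\[
S(\lambda)\le e^{-r^2/2}+(1+2\eta)\,\delta\,e^{r\sqrt d}+e^{-0.13d}.
\]
For $1/d\le r\le1$, the first term is at most $1-1/(4d^2)$ and the others are exponentially small, so $S(\lambda)<1$. For $r<1/d$, the right-hand side is at most $1+(1+o(1))\delta$. This proves \eqref{eq:goal}.

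Hence $Y$ is strictly sub-Gaussian. Since $\varepsilon$ is arbitrary, \eqref{eq:size} completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs for Section~\ref{sec:codes}}\label{app:codes}

The dual code $C^\perp$ is the family of sets $T\subset\{1,\dots,d\}$ such that $\prod_{i\in T}y_i=1$ for all $y\in C$. The moment $\E[\prod_{i\in T}Y_i]$ equals $1$ if $T\in C^\perp$ and $0$ otherwise. In particular, all mixed moments of $Y$ are non-negative, and
\begin{equation}\label{eq:mac}
e^{M(\lambda)}=F(\tanh\lambda_1,\dots,\tanh\lambda_d)\prod_i\cosh\lambda_i,\qquad
F(\theta):=\E\Big[\prod_i(1+\theta_iY_i)\Big]=\sum_{T\in C^\perp}\prod_{i\in T}\theta_i .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:diagonal}]
By \eqref{eq:mac}, replacing each $\lambda_i$ by $|\lambda_i|$ does not decrease $M$, so we take $\lambda\in\R_+^d$. On this orthant $\partial_i\partial_jM\ge0$. This is Griffiths' second inequality, and we recall the proof of \citet{ginibre}. If $Y'$ is an independent copy of $Y$, then the coordinatewise product $Z=YY'$ is independent of $Y$, and
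\[
e^{2M}\partial_i\partial_jM=\E\big[Y_i(Y_j-Y'_j)e^{\ip\lambda{Y+Y'}}\big]=\E\Big[(1-Z_j)\,Y_iY_j\,e^{\sum_l\lambda_l(1+Z_l)Y_l}\Big].
\]
Conditioning on $Z$ and expanding the exponential shows that this is non-negative.

Let $\lambda(t)$ have coordinates $\min\{\lambda_i,t\}$. Since $\lambda(t)\le t\one$, for almost every $t$ we have
\[
\frac{\mathrm d}{\mathrm dt}M(\lambda(t))=\sum_{i:\lambda_i>t}(\partial_iM)(\lambda(t))\le\sum_{i:\lambda_i>t}\mu_i(t).
\]
Integration gives the first claim. If $C\ne\{\one\}$ is transitive, then $Y$ is centered and all the $\mu_i$ coincide. The bound becomes $M(\lambda)\le\frac1d\sum_iM(|\lambda_i|\one)$, so every variance proxy of $\ip\one Y/\sqrt d$ is a variance proxy of $Y$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
A function of $k$ bits has at most $2^k$ atoms, so the lower bound follows from Proposition~\ref{prop:entropy}.

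Let now $k=\lceil d/(2\ln2)\rceil$. The irrationality exponent of $\ln2$ is less than $4$ \citep{marcovecchio}, so $|\ln2-a/b|\ge b^{-4}$ for all integers $a$ and all large integers $b$. Taking $a=d$ and $b=2k$ gives $k\ln2-d/2\ge1/(16d^3)$. For large $d$, it follows that
\begin{equation}\label{eq:zeta}
2^{-k}e^{d/2}\le1-d^{-4}.
\end{equation}

Define $C$ by $d-k$ independent uniform parity checks. Each non-trivial combination of the checks is a uniform random set. Outside an event of probability $2^{-k}(d+1)^6$, all these sets have more than six elements. In that case $C$ has dimension $k$, and any six coordinates of $Y$ are independent fair signs. In particular $Y$ is isotropic. By Proposition~\ref{prop:diagonal}, it suffices to show that, with probability tending to one,
\begin{equation}\label{eq:goal2}
\int_0^s\mu_i(t)\,\mathrm dt\le\frac{s^2}2\qquad\text{for all }i\text{ and all }s\ge0 .
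\end{equation}
Since $\mu_i\le1$, only $s\le2$ needs attention. We write $\mu_i=W_i/W$, where
\[
W(t):=2^{-k}\sum_{y\in C}e^{t\ip\one y},\qquad W_i(t):=2^{-k}\sum_{y\in C}y_ie^{t\ip\one y}.
\]

\smallskip\noindent\textbf{Case $s\le d^{-3}$.}
Up to order five, $W$ and $W_i$ have the same Taylor coefficients as for the full cube. For $0\le t\le d^{-3}$, this gives $\mu_i(t)=\tanh t+O((dt)^6)=\tanh t+O(t^3d^{-3})$, with absolute constants. Hence $\mu_i(t)\le t$ for large $d$.

\smallskip\noindent\textbf{Case $d^{-3}\le s\le2$.}
The events $\{y\in C\}$, for $y\ne\one$, are pairwise independent and have probability $q:=2^{k-d}$. With respect to the random code, $W(t)$ therefore has mean
\[
\overline W(t)=\cosh^dt+(1-q)2^{-k}e^{dt}.
\]
By symmetry $W_i(t)$ has mean $\overline W'(t)/d$, and both variances are at most $2^{-k}\cosh^d(2t)$.

There is an absolute constant $\kappa>0$ such that $2^{-k}\cosh^d(2t)\le e^{-\kappa d}\,\overline W(t)^2$ on $[0,2]$. On $[0,\frac12]$, this follows from $\overline W\ge1$ and $\cosh1<e^{1/2}$. On $[\frac12,2]$, it follows from $\overline W^2\ge2^{-k}(e^t\cosh t)^d$ and
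\[
\frac{\cosh2t}{e^t\cosh t}=\frac{1+e^{-4t}}{1+e^{-2t}}<1 .
\]
Set $\bar\mu:=\overline W'/(d\,\overline W)$. As $|\mu_i|\le1$, we have $|\mu_i-\bar\mu|\le(|W_i-\overline W'/d|+|W-\overline W|)/\overline W$, and the right-hand side has mean at most $2e^{-\kappa d/2}$. By Markov's inequality, $\sum_i\int_0^2|\mu_i-\bar\mu|\le e^{-\kappa d/4}$ with probability tending to one. Since $\overline W(0)\ge1$, we then have
\[
\int_0^s\mu_i(t)\,\mathrm dt-\frac{s^2}2\le\frac1d\ln\Big[\big(e^{-s^2/2}\cosh s\big)^d+2^{-k}e^{d/2}e^{-d(s-1)^2/2}\Big]+e^{-\kappa d/4}.
\]
The function $\psi(s):=s^2/2-\ln\cosh s$ is increasing on $\R_+$ and equivalent to $s^4/12$ at zero. For $d^{-3}\le s\le\frac12$, the bracket is thus at most $\exp(-d^{-11}/13)+e^{-d/8}$. For $\frac12\le s\le2$, it is at most $e^{-d\psi(1/2)}+1-d^{-4}$, by \eqref{eq:zeta}. In both ranges it is at most $1-d^{-12}$ for large $d$, and \eqref{eq:goal2} follows.
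\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RM}]
Let $\mathcal S$ contain each coordinate independently with probability $s$, and let $2^{\Delta(\mathcal S)}$ be the number of elements of $C^\perp$ contained in $\mathcal S$. Let $u(s)$ be the probability that $1\in T\subset\mathcal S\cup\{1\}$ for some $T\in C^\perp$. Adding a coordinate $i$ to $\mathcal S\setminus\{i\}$ increases $\Delta$ by one exactly when the corresponding event for $i$ occurs, and otherwise leaves it unchanged. By transitivity, $\E[\Delta(\mathcal S)]=d\int_0^su$.

We use three known results, which \citet{ss} also combine in order to bound weight distributions.
\begin{enumerate}
\item[(A)] Along the sequence of codes, $u(s)\to0$ for each fixed $s<R$. This is the main theorem of \citet{kudekar}, in the form of their Proposition~11; their EXIT function is $p\mapsto1-u(1-p)$.
\item[(B)] Since $u$ is the probability of an increasing event, $u(s^a)\le u(s)^a$ for $a\ge1$ \citep[Theorem~2.38]{grimmett}.
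\item[(C)] For $\theta\in[0,1]$ and $s=\log_2(1+\theta)$, we have $\log_2F(\theta\one)\le\E[\Delta(\mathcal S)]$. This is an endpoint form of the inequality of \citet{sam}.
\end{enumerate}
For completeness we prove (C). When the other variables lie in $[0,1]$, we have $F=a+b\theta_i$ with $a\ge1$ and $0\le b\le a$, because $F\ge0$ at $\theta_i=-1$. The function $z\mapsto\ln(1+\theta(e^z-1))$ is convex on $[0,\ln2]$ and vanishes at $0$. Hence $\ln(1+\theta b/a)\le s\ln(1+b/a)$, that is,
\[
\ln F|_{\theta_i=\theta}\le(1-s)\ln F|_{\theta_i=0}+s\ln F|_{\theta_i=1}.
\]
Applying this to each variable in turn gives (C), since $F$ equals $2^{\Delta(\mathcal S)}$ at the indicator vector of $\mathcal S$.

By \eqref{eq:mac} and (C), for $t\ge0$,
\begin{equation}\label{eq:diag}
\frac1dM(t\one)\le\ln\cosh t+\ln2\int_0^{s(t)}u,\qquad s(t):=\log_2(1+\tanh t)=\frac{t-\ln\cosh t}{\ln2}.
\end{equation}
Fix $\rho\in(0,R)$. By (A), $\varepsilon_d:=u(\rho)/\rho^3$ tends to zero. Once $\varepsilon_d\le1$, property (B) gives $u(s)\le\varepsilon_ds^3$ for all $s\le\rho$. A non-empty $T\in C^\perp$ forces $u(s)\ge s^{|T|-1}$, so every such $T$ has at least four elements, and $Y$ is isotropic. Moreover,
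\[
\int_0^su\le\tfrac14\varepsilon_ds^4+\max\{0,s-\rho\}.
\]
Since $s(t)\le\min\{1,t/\ln2\}$, the ratio $s(t)^4/\psi(t)$ is bounded on $(0,\infty)$, where $\psi(t)=t^2/2-\ln\cosh t$ as before. Thus \eqref{eq:diag} becomes
\[
\frac1dM(t\one)\le\max\{\ln\cosh t,\;t-\rho\ln2\}+\varepsilon'_d\,\psi(t),
\]
where $\varepsilon_d'\to0$ does not depend on $t$. When $\varepsilon'_d\le1$, we have $\ln\cosh t+\varepsilon_d'\psi(t)\le t^2/2$. We also have $t-\rho\ln2\le(R_c/\rho)\,t^2/2$ and $\psi(t)\le t^2/2$. Proposition~\ref{prop:diagonal} therefore gives
\[
\sopt(Y)\le\max\{1,\;R_c/\rho+\varepsilon_d'\}.
\]
If $R>R_c$, choosing $\rho\in(R_c,R)$ proves (i). If $R\le R_c$, letting $\rho$ increase to $R$ gives $\limsup\sopt(Y)\le R_c/R$. Proposition~\ref{prop:entropy} gives $\sopt(Y)\ge d/(2k\ln2)$, which tends to $R_c/R$. This proves (ii).
\end{proof}

\end{document}
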